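\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ids}{\pi_{\rm ids}}

\title{The Exact Regret Rate of\\ Information-Directed Sampling for Bandit Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit alignment problem, an agent learns about an environment by acting in it and about a human's preferences by paying for queries. For the beta-Bernoulli instance with $N$ arms and horizon $T$, Jeon and Van Roy bounded the Bayesian regret of information-directed sampling (IDS) by $O(N^{3/4}T^{3/4}\sqrt{\ln T})$ and conjectured a bound of $O(\sqrt{NT})$. We prove that the regret of the same algorithm is
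$$\Theta\left(\min\left\{T,\ \sqrt{NT},\ N^{5/6}T^{1/3}\right\}\right)$$
for all $N\geq 2$ and $T\geq 1$, with universal constants and no logarithmic factors. The conjecture therefore holds, and once $T$ exceeds $N^2$ IDS does polynomially better than conjectured. We also prove that the least regret attainable by any agent is $\Theta(\min\{T^{2/3},\ N+N^{1/6}T^{1/3}\})$. Hence, over long horizons, IDS has the optimal dependence on $T$ and loses a factor of order exactly $N^{2/3}$, because it spreads its queries evenly over all arms.
\end{abstract}

\section{Introduction}

An agent which acts on behalf of a human must find out what its actions do and which outcomes the human wants. The second kind of knowledge is expensive, since it comes from asking. \citet{jeon2024} formalize this situation as a \emph{bandit alignment problem}, building on the hidden utility bandit of \citet{freedman2023}. In their beta-Bernoulli instance, each of $N$ arms has an unknown outcome probability and an unknown human preference, and rewards are never observed. Thompson sampling never queries the human and has linear regret. Their main theorem states that information-directed sampling (IDS) \citep{russo2014} has regret at most $\sqrt{33\ln(4T)}\,|\Ac|^{3/4}T^{3/4}$, where $|\Ac|=2N$ counts arms and queries. On the basis of simulations, they conjecture a bound of $O(\sqrt{|\Ac|T})$.

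We know of no later improvement for this problem. The closest general guarantees come from partial monitoring, where versions of IDS have regret of order $T^{2/3}$, up to logarithms, in globally observable games \citep{kirschner2020,lattimore2021}. That is also the usual worst-case order when rewards can be seen only at a price, as in \citet{krueger2020}. To go further, one has to use the prior, under which nearly tied arms are rare. This effect is understood for procedures designed to exploit it. In sequential testing of the sign of a normal mean with linear loss and observation cost $c$, the Bayes risk scales as $c^{2/3}$ \citep{chernoff1965,mallik1984}, which corresponds to regret $T^{1/3}$ when $c=1/T$. In best-arm identification with a smooth prior and a fixed number of arms, \citet{komiyama2021} show that $m$ samples yield Bayesian simple regret of order $1/m$. These results do not concern IDS, which has no stopping rule and does not know the horizon. They also do not describe horizons which are polynomial in $N$.

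In this paper, we determine the regret of IDS up to universal constants, with the algorithm, prior and rewards of \citet{jeon2024} unchanged. It is of order $\min\{T,\sqrt{NT},N^{5/6}T^{1/3}\}$ (Theorem \ref{th:ids}). This proves their conjecture and lowers the exponent of $T$ from $3/4$ past the conjectured $1/2$ to $1/3$. We then determine the optimal regret over all agents (Theorem \ref{th:opt}), which shows that no algorithm improves on the exponent $1/3$. Our analysis starts from the first-order optimality conditions of the information ratio, whose use we take from \citet{kirschner2021}. The new steps are a regret bound which can be restricted to the rare event that two arms look tied, and an estimate for such ties which is uniform in $N$.

\section{Probabilistic Framework}

All random variables live on one probability space, and expectations include the prior unless we condition explicitly. The history before action $A_t$ is $H_t=(A_0,O_1,\ldots,A_{t-1},O_t)$, and $\E_t[\cdot]$ abbreviates $\E[\cdot|H_t]$. An agent $\pi$ draws $A_t$ from a distribution determined by $H_t$. In particular, given $H_t$, the action $A_t$ is independent of the unknown parameters.

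We write $x\lesssim y$ if $x\leq Cy$ for a universal constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The constant in $\lesssim_p$ may depend on $p$ alone. Sums indexed by $m$ run over the powers of two $1,2,4,\ldots$.

\section{Beta-Bernoulli Bandit Alignment Problem}

\subsection{Problem Definition}

We recall the problem of \citet{jeon2024}. Fix $N\geq 2$.
\begin{itemize}
\item The action set $\Ac$ consists of the arms $\Ac_e=\{1,\ldots,N\}$ and the queries $\Ac_h=\{\bar 1,\ldots,\bar N\}$.
\item The $2N$ parameters $\phi_a,\theta_{\bar a}$ are independent and uniform on $[0,1]$.
\item Arm $a$ produces an observation $O\sim{\rm Bernoulli}(\phi_a)$ and an unobserved reward $O\theta_{\bar a}+(1-O)(1-\theta_{\bar a})$.
\item Query $\bar a$ produces an observation $O\sim{\rm Bernoulli}(\theta_{\bar a})$ and reward $-1$.
\end{itemize}
Throughout, $a$ denotes an arm and $b$ an arbitrary action. The \emph{loss} of an action is one minus its mean reward:
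$$\ell_a=\phi_a(1-\theta_{\bar a})+(1-\phi_a)\theta_{\bar a},\qquad \ell_{\bar a}=2.$$
Let $a^*$ be the almost surely unique arm of least loss, let $\ell_*=\ell_{a^*}$, and let $\Delta_b=\ell_b-\ell_*$ be the \emph{gap} of $b$. Arms have gaps in $[0,1]$ and queries have gaps in $[1,2]$. The regret of an agent is
$$\Re(\pi,T)=\sum_{t=0}^{T-1}\E_\pi\left[\Delta_{A_t}\right],$$
which is nondecreasing in $T$. We let $k_{b,t}$ be the number of times $b$ is taken before time $t$, and set
$$n_{b,t}=k_{b,t}+2,\qquad K_t=\min_{b\in\Ac}k_{b,t}.$$
Given $H_t$, the parameters are independent and beta distributed, and the two beta parameters belonging to action $b$ sum to $n_{b,t}$.

\subsection{Remarks}

The following informal calculation explains the exponents; the proofs do not rely on it. Since $\Pr(\ell_a\leq u)$ is of order $u^2$, the best few arms have losses, and differences in loss, of order $N^{-1/2}$. After $m\geq\sqrt N$ samples of every action, these losses are known to within
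$$s_m=N^{-1/4}m^{-1/2}.$$
The best arm is then still in doubt with probability about $\sqrt N s_m$, and choosing the apparent best arm costs about $\sqrt Ns_m^2=1/m$ per step.

An agent which always takes $m$ samples of every action pays $Nm+T/m$, which is at best $\sqrt{NT}$. An agent which goes that far \emph{only while the best arm is in doubt} pays $Nm\cdot\sqrt Ns_m+T/m$, which is at best $N^{5/6}T^{1/3}$. We will show that IDS performs like the second agent.

\section{Information Directed Sampling}

\subsection{Algorithm}

Define the expected gap and the information gain of action $b$ by
$$\delta_t(b)=\E_t[\Delta_b],\qquad g_t(b)=\I(\theta,\phi;O_{t+1}|H_t=H_t,A_t=b).$$
Both are strictly positive. The IDS agent $\ids$ draws $A_t$ from a distribution $\pi_t$ on $\Ac$ which minimizes the conditional information ratio
$$\Gamma_t(\pi)=\frac{\left(\sum_b\pi(b)\delta_t(b)\right)^2}{\sum_b\pi(b)g_t(b)}.$$
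Our results hold for every rule for choosing among minimizers. We write $D_t=\sum_b\pi_t(b)\delta_t(b)$, so that $\Re(\ids,T)=\sum_{t<T}\E[D_t]$. The analysis uses only the following three properties of the algorithm.

\begin{lemma}{\bf (structure of ids)}\label{le:structure}
Under $\ids$, for all $t\geq0$:
\begin{enumerate}[(i)]
\item $D_t\leq2\delta_t(b)$ for every $b\in\Ac$;
\item $k_{\bar a,t}\leq1+2K_t$ for every $\bar a\in\Ac_h$;
\item $D_t\leq4\sum_{b\in\Ac}\pi_t(b)\,\delta_t(b)\,\1\{n_{b,t}\delta_t(b)\leq9(K_t+2)\}$.
\end{enumerate}
\end{lemma}

Property (i), that IDS is almost greedy, is known \citep{kirschner2021}. Property (ii) says that IDS cannot ask much about one arm without sampling every action. Property (iii) says that a constant fraction of the regret comes from actions whose counts are small relative to their expected gaps.

\subsection{Regret Bound}

We divide time into \emph{epochs} according to the least count:
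$$\Tc_1=\{t<T:K_t<2\},\qquad \Tc_m=\{t<T:m\leq K_t<2m\}\quad\text{for }m=2,4,8,\ldots.$$
Let $\Re_m=\E[\sum_{t\in\Tc_m}D_t]$. An epoch may last until the horizon, so we bound its regret without bounding its length. All proofs are in the appendices.

\begin{lemma}{\bf (epoch regret bound)}\label{le:epoch}
Let $m$ be a power of two. If $m<\sqrt N$, then
$$\Re_m\ \lesssim\ Nm\ln\left(2+\frac{T}{Nm^2}\right).$$
If $m\geq\sqrt N$, then for all $z\geq1$,
$$\Re_m\ \lesssim\ z^2N^{5/4}m^{1/2}\ln\left(2+\frac{T}{N^{5/4}m^{3/2}}\right)+\frac{T}{z^{16}m}.$$
\end{lemma}

The next result handles all sufficiently late epochs at once.

\begin{lemma}{\bf (residual regret bound)}\label{le:residual}
For all integers $m\geq2$,
$$\sum_{t=0}^{T-1}\E\left[D_t\1\{K_t\geq m\}\right]\ \lesssim\ \frac Tm.$$
\end{lemma}

We now turn to lower bounds. Each has a version for arbitrary agents and a stronger version for IDS, which comes from Lemma \ref{le:structure}(ii).

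\begin{lemma}{\bf (short horizon lower bound)}\label{le:short}
For all agents $\pi$ and all $T\geq1$, $\Re(\pi,T)\gtrsim\min\{T^{2/3},N\}$. For $1\leq T\leq N^2$, $\Re(\ids,T)\gtrsim\min\{T,\sqrt{NT}\}$.
\end{lemma}

\begin{lemma}{\bf (long horizon lower bound)}\label{le:long}
For all agents $\pi$ and all $T\geq N$, $\Re(\pi,T)\gtrsim N^{1/6}T^{1/3}$. For $T\geq N^2$, $\Re(\ids,T)\gtrsim N^{5/6}T^{1/3}$.
\end{lemma}

Together, these four lemmas give our main result.

\begin{theorem}{\bf (ids regret rate)}\label{th:ids}
There are universal constants $c,C>0$ such that, for all $N\geq2$ and $T\geq1$,
$$c\min\left\{T,\sqrt{NT},N^{5/6}T^{1/3}\right\}\ \leq\ \Re(\ids,T)\ \leq\ C\min\left\{T,\sqrt{NT},N^{5/6}T^{1/3}\right\}.$$
\end{theorem}

The three terms attain the minimum for $T\leq N$, for $N\leq T\leq N^2$, and for $T\geq N^2$, respectively. Since $|\Ac|=2N$, the conjectured $O(\sqrt{|\Ac|T})$ bound holds at every horizon, and it is tight only in the middle range.

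\section{Comparison with the Optimal Agent}

The lower bounds for arbitrary agents are smaller than the regret of IDS. In this section, we show that they are attained by an agent which knows $T$.

\subsection{Algorithm}\label{se:elim}

Let $Y_{b,i}$ be the observation returned the $i$th time that $b$ is taken. As usual, we regard all the $Y_{b,i}$ as drawn in advance, independently given $(\theta,\phi)$. An arm and its query disagree with probability $\ell_a$, so
$$\hat\ell_{a,m}=\frac1m\sum_{i=1}^m\1\{Y_{a,i}\neq Y_{\bar a,i}\}$$
satisfies $m\hat\ell_{a,m}\sim{\rm Binomial}(m,\ell_a)$ given $(\theta,\phi)$.

We use successive elimination \citep{evendar2006} with thresholds fitted to the prior. Suppose first that $T\geq N^{5/2}$. Let
$$B=N^{1/6}T^{1/3}\geq N,\qquad w_m=30\,(B/N)^{1/3}m^{-2/3},$$
and let $M$ be the power of two in $[T/B,2T/B)$. Initially all arms are active. In stage $m=1,2,4,\ldots,M$, the agent brings the counts of $a$ and $\bar a$ up to $m$ for each active arm $a$, and then discards arms as follows.
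\begin{itemize}
\item If $m<\sqrt N$, it keeps the active arms with $\hat\ell_{a,m}\leq w_m$, or one arbitrary active arm if there are none.
\item If $\sqrt N\leq m<M$, it keeps the active arms whose $\hat\ell_{a,m}$ is within $w_m$ of the least among active arms.
\item If $m=M$, it keeps one active arm with least $\hat\ell_{a,m}$.
\end{itemize}
As soon as a single arm remains, the agent plays it forever.

If $N^{3/2}\leq T<N^{5/2}$, the agent runs the procedure for horizon $\lceil N^{5/2}\rceil$. If $T<N^{3/2}$, it keeps only the first $N'=\max\{2,\lceil T^{2/3}\rceil\}$ arms and runs the procedure for $N'$ arms and horizon $\lceil (N')^{5/2}\rceil$. Discarding arms in advance is a standard device for bandits with many arms \citep{wang2008,bayati2020}. We call the resulting agent $\pi_{\rm elim}$.

\subsection{Regret Bound}

\begin{theorem}{\bf (optimal regret rate)}\label{th:opt}
For all $N\geq2$ and $T\geq1$,
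$$\inf_\pi\Re(\pi,T)\ \asymp\ \Re(\pi_{\rm elim},T)\ \asymp\ \min\left\{T^{2/3},\ N+N^{1/6}T^{1/3}\right\}.$$
\end{theorem}

\subsection{Discussion}

By Theorems \ref{th:ids} and \ref{th:opt}, the regret of IDS is within a factor $O(N^{2/3})$ of optimal at every horizon, and this factor is attained for all $T\geq N^{5/2}$. For fixed $N$, IDS is thus Bayes optimal up to a constant factor without knowing the horizon. The loss in $N$ comes from measuring information about all of $(\theta,\phi)$. Every query has the same cost, so IDS picks the most informative one, even if it concerns an arm which is plainly poor.

\citet{jeon2024} observe growth close to $\sqrt T$ on ten instances with $N=16$. Theorem \ref{th:ids} shows that this growth cannot persist in expectation. We have not optimized our constants, and they do not locate the crossover for a particular $N$.

\section{Conclusion}

We have found the order of the regret of IDS, and of the best possible agent, in the beta-Bernoulli bandit alignment problem for every number of arms and every horizon. Over long horizons IDS is considerably better than was conjectured, although it asks the human about many arms which no longer matter. Our exponents of $N$ are specific to the uniform prior. It would be interesting to find them for other priors, and to learn whether IDS attains the rate of Theorem \ref{th:opt} when it measures information about the optimal arm alone.

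\newpage
\appendix

\section{Proof of the Structure of IDS}

\citet{jeon2024} state the next estimate with lower constant $1/4$ and verify it in part numerically. We use the constant $1/3$ and give a proof.

\begin{lemma}\label{le:info}
For all $t\geq0$ and $b\in\Ac$,
$$\frac1{3n_{b,t}}\ <\ g_t(b)\ <\ \frac1{2n_{b,t}}.$$
\end{lemma}
\begin{proof}
Let the parameter $P$ of action $b$ have posterior ${\rm Beta}(\alpha,\beta)$, and let $n=\alpha+\beta$. With $\psi$ the digamma function, $\E_t[P\ln P]=\frac\alpha n(\psi(\alpha+1)-\psi(n+1))$, and symmetrically for $1-P$. Define $r_j$ by $j(\psi(j+1)-\ln j)=\frac12-r_j$. Then
$$n\,g_t(b)=n\,\E_t\left[P\ln P+(1-P)\ln(1-P)\right]-\alpha\ln\frac\alpha n-\beta\ln\frac\beta n=\frac12-r_\alpha-r_\beta+r_n.$$
For integers $j\geq1$, the expansion of the harmonic numbers \citep[Chapter 6]{graham1994} reads
$$\psi(j+1)-\ln j=\frac1{2j}-\frac1{12j^2}+\frac{\varepsilon_j}{120j^4},\qquad 0<\varepsilon_j<1.$$
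Hence $\frac3{40j}<r_j<\frac1{12j}$. It follows that $0<r_n<\frac3{20n}<r_\alpha+r_\beta<\frac16$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:structure}]
Let $G_t=\sum_b\pi_t(b)g_t(b)$ and $\lambda_t=D_t/(2G_t)$. The derivative of $\ln\Gamma_t$ at $\pi_t$ toward the point mass at $b$ is nonnegative, so $2(\delta_t(b)-D_t)/D_t\geq(g_t(b)-G_t)/G_t$. Rearranging,
\begin{equation}\label{eq:kkt}
\delta_t(b)\ \geq\ \frac{D_t}2+\lambda_tg_t(b)\qquad\text{for all }b\in\Ac.
\end{equation}
Both sides average to $D_t$ under $\pi_t$, so equality holds whenever $\pi_t(b)>0$. Part (i) is immediate from \eqref{eq:kkt}.

For (ii), suppose that $\pi_t(\bar a)>0$. No action has a larger expected gap than a query, so \eqref{eq:kkt} and its equality case give $g_t(\bar a)\geq g_t(b)$ for all $b$. Take $b$ with $k_{b,t}=K_t$. Lemma \ref{le:info} gives $2(k_{\bar a,t}+2)<3(K_t+2)$, that is, $k_{\bar a,t}<1+\frac32K_t$. Since counts are integers, $k_{\bar a,t}\leq2K_t$ whenever $\bar a$ is taken. As $K_t$ is nondecreasing, (ii) follows.

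For (iii), apply \eqref{eq:kkt} to an action with count $K_t$. Its expected gap is at most $2$, so $\lambda_t\leq6(K_t+2)$. Now suppose that $\pi_t(b)>0$ and $n_{b,t}\delta_t(b)>9(K_t+2)$. Then
$$\lambda_tg_t(b)\ \leq\ \frac{3(K_t+2)}{n_{b,t}}\ <\ \frac{\delta_t(b)}3,$$
and equality in \eqref{eq:kkt} gives $\delta_t(b)<\frac34D_t$. Such actions contribute at most $\frac34D_t$ to $D_t=\sum_b\pi_t(b)\delta_t(b)$, so the others contribute at least $\frac14D_t$.
\end{proof}

\section{Bounding Near Ties}

\subsection{The Prior Distribution of the Losses}

The losses of the arms are independent and identically distributed. Let $f$ and $F$ be their density and distribution function.

\begin{lemma}\label{le:prior}
The following hold.
\begin{enumerate}[(i)]
\item $f$ is square integrable, $2u\leq f(u)\leq4u$ on $[0,\frac14]$, and $u^2/2\leq F(u)\leq16u^2$ on $[0,1]$.
\item If $\omega\geq0$ is nonincreasing, then $\E[\omega(\ell_a)]\leq32\int_0^1u\,\omega(u)\,du$.
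\item The least loss among $n$ given arms has mean at most $2/\sqrt n$. For $p\geq1$, $\E[\ell_*^p]\lesssim_pN^{-p/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $1-2\ell_a=(1-2\phi_a)(1-2\theta_{\bar a})$ is a product of two independent uniform variables on $[-1,1]$, and so has density $-\frac12\ln|x|$. Hence $f(u)=-\ln|1-2u|$ on $[0,1]$. This is square integrable, at least $2u$ on $[0,\frac12)$, and at most $4u$ on $[0,\frac14]$. Integrating, and using $F(\frac12)=\frac12$ and $F\leq1$, gives (i). By (i), part (ii) holds for indicators of intervals with left endpoint $0$, and the general case follows by integrating over the level sets of $\omega$. For (iii), integrate the tail bound $(1-F(u))^n\leq e^{-nu^2/2}$.
\end{proof}

\subsection{Estimation Error and Near Ties}

For an integer $m\geq\sqrt N$, recall $\hat\ell_{a,m}$ from Section \ref{se:elim} and $s_m=N^{-1/4}m^{-1/2}$. We will often use
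$$\sqrt Ns_m\leq1,\qquad\sqrt Ns_m^2=1/m.$$
Let $\hat a_m$ be the first arm minimizing $\hat\ell_{a,m}$, and let $\hat\Delta_{a,m}=\hat\ell_{a,m}-\hat\ell_{\hat a_m,m}$. We summarize the estimation errors of all arms by
$$\xi_m=1+\frac1{s_m}\max_{a\in\Ac_e}\left(|\hat\ell_{a,m}-\ell_a|-\frac{\Delta_a}2\right).$$
The term $a=a^*$ shows that $\xi_m\geq1$. By definition,
$\ell_*+\frac12\Delta_a-s_m\xi_m\leq\hat\ell_{a,m}\leq\ell_*+\frac32\Delta_a+s_m\xi_m$
for every arm. Subtracting two such inequalities gives
\begin{align}
\Delta_a&\ \leq\ 2(\hat\ell_{a,m}-\hat\ell_{a^*,m})+4s_m\xi_m\ \leq\ 2\hat\Delta_{a,m}+4s_m\xi_m,\label{eq:gap1}\\
\hat\Delta_{a,m}&\ \leq\ 2\Delta_a+2s_m\xi_m.\label{eq:gap2}
\end{align}
Finally, let $V(x)=|\{a\in\Ac_e:0<\Delta_a\leq x\}|$ count the arms which are nearly tied with the best.

\begin{lemma}\label{le:ties}
For all integers $m\geq\sqrt N$ and $p\geq0$, and all $x>0$,
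$$\E\left[\xi_m^p\,V(x\xi_m)\right]\ \lesssim_p\ \sqrt Nx+Nx^2.$$
In particular, $\E[\xi_m^p\,V(zs_m\xi_m)]\lesssim_pz^2\sqrt Ns_m$ for all $z\geq1$.
\end{lemma}
\begin{proof}
We drop the subscript $m$. It suffices to prove, for all $p\geq1$ and $x>0$, that
\begin{equation}\label{eq:fixedx}
\E[\xi^pV(x)]\ \lesssim_p\ \sqrt Nx+Nx^2.
\end{equation}
Indeed, considering the $j$ with $2^j\leq\xi<2^{j+1}$ shows that $\xi^pV(x\xi)\leq\sum_{j\geq0}8^{-j}\xi^{p+3}V(2^{j+1}x)$, and $\sum_j8^{-j}4^{j+1}$ is finite.

We first bound the moments of $\xi$ given the parameters. Let $v_a=\sqrt N\ell_a$, $v_*=\sqrt N\ell_*$ and $e_a=|\hat\ell_a-\ell_a|/s$. By Bernstein's inequality, the conditional $L^q$ norm of $\hat\ell_a-\ell_a$ is $\lesssim_q\sqrt{\ell_a/m}+1/m\leq s(\sqrt{v_a}+1)$. Therefore
\begin{equation}\label{eq:bern}
\E[(1+2e_a)^q|\theta,\phi]\ \lesssim_q\ (1+v_a)^{q/2}.
\end{equation}
For each arm,
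\begin{align*}
\E\left[\left(e_a-\frac{\Delta_a}{2s}\right)_+^p\Big|\theta,\phi\right]
&\overset{(a)}{\leq}\frac{\E[(1+2e_a)^{2p+6}|\theta,\phi]}{(1+\Delta_a/s)^{p+6}}\\
&\overset{(b)}{\lesssim}_p\frac{(1+v_a)^{p+3}}{(1+v_a-v_*)^{p+6}}
\ \overset{(c)}{\leq}\ \frac{(1+v_*)^{p+6}}{(1+v_a)^3},
\end{align*}
where $(a)$ holds because the positive part vanishes unless $\Delta_a/s\leq2e_a$, $(b)$ uses \eqref{eq:bern} and $1/s\geq\sqrt N$, and $(c)$ uses $1+v_a\leq(1+v_*)(1+v_a-v_*)$. Bounding the maximum in $\xi$ by a sum,
$$\E[\xi^p|\theta,\phi]\ \lesssim_p\ (1+v_*)^{p+6}\Big(1+\sum_a(1+v_a)^{-3}\Big).$$

Next, write $V(x)$ as a sum over ordered pairs consisting of the best arm and one other arm. By exchangeability,
$$\E[\xi^pV(x)]\ \lesssim_p\ N^2\,\E\Big[(1+v_1)^{p+6}\,\1\{0<\ell_2-\ell_1\leq x\}\,\1\{\ell_a\geq\ell_1\ \forall a\geq3\}\Big(3+\sum_{a\geq3}(1+v_a)^{-3}\Big)\Big].$$
Lemma \ref{le:prior}(ii) gives $\E[(1+v_a)^{-3}]\leq16/N$. So, given $\ell_1=u$ and $\ell_2$, the product of the last two factors has expectation at most $19e^{-(N-3)u^2/2}\lesssim e^{-Nu^2/2}$. Since $(1+\sqrt Nu)^{p+6}\lesssim_pe^{Nu^2/4}$,
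$$\E[\xi^pV(x)]\ \lesssim_p\ N^2\int_0^1f(u)\,e^{-Nu^2/4}\left(F(u+x)-F(u)\right)du.$$

If $x\geq\frac18$, Lemma \ref{le:prior}(ii) bounds the right side by $64N\lesssim Nx^2$. Suppose that $x<\frac18$. By Lemma \ref{le:prior}(i), the range $u\leq\frac18$ contributes at most
$$16N^2\int_0^\infty ux(u+x)e^{-Nu^2/4}\,du\ \lesssim\ \sqrt Nx+Nx^2.$$
By the Cauchy--Schwarz inequality, the range $u>\frac18$ contributes at most
$$N^2e^{-N/256}\int_0^x\!\!\int_0^1f(u)f(u+y)\,du\,dy\ \leq\ N^2e^{-N/256}\,x\,\|f\|_2^2\ \lesssim\ x.$$
This proves \eqref{eq:fixedx}. The last claim of the lemma follows from $\sqrt Ns_m\leq1$.
\end{proof}

\section{Bounding the Regret of an Epoch}

Call a random variable \emph{$m$-determined} if it is a function of $(Y_{b,i}:b\in\Ac,\ i\leq m)$. On the event $\{K_t\geq m\}$, its value can be read from $H_t$. Consequently, if an arm $\tilde a$ and an event $\Ec$ are $m$-determined, Lemma \ref{le:structure}(i) and the tower property give
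\begin{equation}\label{eq:greedy}
\E\left[D_t\1_\Ec\1\{K_t\geq m\}\right]\ \leq\ 2\,\E\left[\delta_t(\tilde a)\1_\Ec\1\{K_t\geq m\}\right]\ \leq\ 2\,\E\left[\Delta_{\tilde a}\1_\Ec\right].
\end{equation}

\begin{proof}[Proof of Lemma \ref{le:residual}]
By \eqref{eq:greedy}, it suffices to find an $m$-determined arm $\tilde a$ with $\E[\Delta_{\tilde a}]\lesssim1/m$. If $m\geq\sqrt N$, take $\tilde a=\hat a_m$. By \eqref{eq:gap1}, its gap is at most $4s_m\xi_m$. If its gap is positive, it is counted by $V(4s_m\xi_m)$. Thus
\begin{equation}\label{eq:simple}
\Delta_{\hat a_m}\ \leq\ 4s_m\xi_m\,V(4s_m\xi_m),
\end{equation}
and Lemma \ref{le:ties} gives $\E[\Delta_{\hat a_m}]\lesssim\sqrt Ns_m^2=1/m$.

If $2\leq m<\sqrt N$, apply this estimate to the first $m^2$ arms alone. The expected loss of the selected arm exceeds $\E[\min_{a\leq m^2}\ell_a]\leq2/m$ by $O(1/m)$. Hence $\E[\Delta_{\tilde a}]\leq\E[\ell_{\tilde a}]\lesssim1/m$.
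\end{proof}

The next lemma bounds the regret of an epoch on an event known at its start. The variables $d_a$ serve as estimates of the gaps, and $s$ as their resolution.

\begin{lemma}\label{le:local}
Let $m$ be a power of two and let $s>0$. Let the event $\Ec$ and the positive variables $(d_a)_{a\in\Ac_e}$ be $m$-determined if $m\geq2$, and deterministic if $m=1$. Then
$$\E\Big[\1_\Ec\sum_{t\in\Tc_m}D_t\Big]\ \lesssim\ m\,\E\left[\1_\Ec\left(N\ln\Big(2+\frac{Ts}{Nm}\Big)+\sum_{a\in\Ac_e}\Big(\frac{\Delta_a}{d_a}+\frac{d_a}{\Delta_a+s}\Big)\right)\right].$$
\end{lemma}
\begin{proof}
Let
$$J_{t,b}=\1_\Ec\,\1\{t\in\Tc_m,\ A_t=b,\ n_{b,t}\delta_t(b)\leq27m\}.$$
This is a function of $(H_t,A_t)$, and when it is nonzero each $d_a$ can be read from $H_t$. For $t\in\Tc_m$ we have $K_t+2\leq3m$, so Lemma \ref{le:structure}(iii) gives
$$\E\Big[\1_\Ec\sum_{t\in\Tc_m}D_t\Big]\ \leq\ 4\,\E\Big[\sum_{t<T}\sum_{b\in\Ac}J_{t,b}\,\delta_t(b)\Big].$$
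By Lemma \ref{le:structure}(ii), each query is taken at most $4m$ times during $\Tc_m$. The queries therefore contribute at most $8Nm\Pr(\Ec)$ to the last expectation.

For an arm $a$, the values of $n_{a,t}$ at the times when $A_t=a$ are distinct positive integers. We cover them by three ranges.

\emph{Range 1: $n_{a,t}\leq m/d_a$.} Since $\E[\Delta_a|H_t,A_t]=\delta_t(a)$,
$$\E\Big[\sum_tJ_{t,a}\delta_t(a)\1\{n_{a,t}\leq m/d_a\}\Big]=\E\Big[\Delta_a\sum_tJ_{t,a}\1\{n_{a,t}\leq m/d_a\}\Big]\leq m\,\E\Big[\1_\Ec\frac{\Delta_a}{d_a}\Big].$$

\emph{Range 2: $m/d_a<n_{a,t}\leq m/s$.} Let $J'_{t,a}$ be $J_{t,a}$ times the indicator of this range. Then
\begin{align*}
\E\Big[\sum_tJ'_{t,a}\delta_t(a)\Big]
&\overset{(a)}{\leq}\E\Big[\sum_tJ'_{t,a}\Big(\frac{28m}{n_{a,t}}\Big)^2\frac1{\delta_t(a)+s}\Big]\\
&\overset{(b)}{\leq}\E\Big[\frac1{\Delta_a+s}\sum_tJ'_{t,a}\Big(\frac{28m}{n_{a,t}}\Big)^2\Big]
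\ \overset{(c)}{\lesssim}\ m\,\E\Big[\1_\Ec\frac{d_a}{\Delta_a+s}\Big],
\end{align*}
where $(a)$ holds because $J'_{t,a}=1$ implies $\delta_t(a)+s\leq28m/n_{a,t}$, $(b)$ is Jensen's inequality given $(H_t,A_t)$, and $(c)$ uses $\sum_{n>x}n^{-2}\leq2/x$ for $x>0$.

\emph{Range 3: $n_{a,t}>m/s$.} At the $j$th pull of $a$ in this range, $n_{a,t}\geq\max\{m/s,j\}\geq(m/s+j)/2$. Summed over all arms, this range contributes at most
$$54m\1_\Ec\sum_a\sum_{j=1}^{k_{a,T}}\frac1{m/s+j}\ \leq\ 54m\1_\Ec\sum_a\ln\Big(1+\frac{s\,k_{a,T}}m\Big)\ \leq\ 54Nm\1_\Ec\ln\Big(1+\frac{Ts}{Nm}\Big),$$
by concavity and $\sum_ak_{a,T}\leq T$. Adding the four contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:epoch}]
First let $m<\sqrt N$. Apply Lemma \ref{le:local} with $\Ec$ the sure event, $d_a=1$ and $s=1/m$. We have $\Delta_a/d_a\leq1$. Also $\ell_a=\Delta_a+\ell_*\leq(\Delta_a+s)(1+m\min_{a'\neq a}\ell_{a'})$. Independence and Lemma \ref{le:prior} give
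$$\E\Big[\frac1{\Delta_a+s}\Big]\ \leq\ \E\Big[\frac1{\ell_a}\Big]\Big(1+\frac{2m}{\sqrt{N-1}}\Big)\ \leq\ 128,$$
which proves the first bound.

Now let $m\geq\sqrt N$, so that $m\geq2$, and write $s=s_m$ and $\xi=\xi_m$. Let $\Ec$ be the $m$-determined event that at least two arms satisfy $\hat\Delta_{a,m}\leq zs$.

On $\Ec$, one of these arms is suboptimal, and by \eqref{eq:gap1} its gap is at most $6zs\xi$. Hence $\1_\Ec\leq V(6zs\xi)$. Take $d_a=\hat\Delta_{a,m}+s$. Then \eqref{eq:gap1} gives $\Delta_a/d_a\leq4\xi$, and \eqref{eq:gap2} gives $d_a/(\Delta_a+s)\leq3\xi$. Therefore
\begin{align*}
\E\Big[\1_\Ec\sum_{t\in\Tc_m}D_t\Big]
&\overset{(a)}{\lesssim}Nm\ln\Big(2+\frac{Ts}{Nm}\Big)\,\E\left[\xi\,V(6zs\xi)\right]\\
&\overset{(b)}{\lesssim}z^2N^{5/4}m^{1/2}\ln\Big(2+\frac T{N^{5/4}m^{3/2}}\Big),
\end{align*}
where $(a)$ is Lemma \ref{le:local}, and $(b)$ is Lemma \ref{le:ties} together with the value of $s$.

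Off $\Ec$, if $\hat a_m\neq a^*$, then $zs<\hat\Delta_{a^*,m}\leq2s\xi$ by \eqref{eq:gap2}, so that $2\xi/z>1$. Therefore
$$\E\Big[\1_{\Ec^c}\sum_{t\in\Tc_m}D_t\Big]
\overset{(c)}{\leq}2T\,\E\left[\Delta_{\hat a_m}\1_{\Ec^c}\right]
\overset{(d)}{\leq}2T\,\E\Big[4s\xi\,V(4s\xi)\Big(\frac{2\xi}z\Big)^{16}\Big]
\overset{(e)}{\lesssim}\frac T{z^{16}m},$$
where $(c)$ is \eqref{eq:greedy}, $(d)$ uses \eqref{eq:simple}, and $(e)$ is Lemma \ref{le:ties} with $\sqrt Ns^2=1/m$.
\end{proof}

\section{Proof of the Lower Bounds}

The first action of any agent has expected loss at least $\frac12$. Hence, for all $\pi$ and $T\geq1$,
\begin{equation}\label{eq:one}
\Re(\pi,T)\ \geq\ \tfrac12-\E[\min\{\ell_1,\ell_2\}]\ =\ \tfrac12\E|\ell_1-\ell_2|\ \gtrsim\ 1.
\end{equation}
The first half of the next proof adapts a familiar argument for bandits with many arms \citep{berry1997,wang2008}.

\begin{proof}[Proof of Lemma \ref{le:short}]
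Let $\mathcal L=\sum_{t<T}\E[\ell_{A_t}]$. By Lemma \ref{le:prior}(iii), $\Re(\pi,T)\geq\mathcal L-2T/\sqrt N$.

\emph{Arbitrary agents.} Say that $a$ is \emph{opened} at the first time that $a$ or $\bar a$ is taken, and let $U$ be the number of arms opened before time $T$. Given $(H_t,A_t)$, an arm opened at time $t$ still has its prior distribution. So each opening has expected loss at least $\frac12$, which gives $\E[U]\leq2\mathcal L$. For the same reason, for $u\in(0,1]$, the probability that some opened arm has loss at most $u$ is at most $F(u)\E[U]\leq32u^2\mathcal L$. If there is no such arm, every action taken has loss above $u$. Thus
$$\mathcal L\ \geq\ Tu\,(1-32u^2\mathcal L).$$
Taking $u=T^{-1/3}$ gives $\mathcal L\geq T^{2/3}/33$. Hence $\Re(\pi,T)\geq T^{2/3}/66$ for all $T\leq T_0=N^{3/2}/132^3$. If $T_0\geq1$, apply this at horizon $\min\{T,\lfloor T_0\rfloor\}$ and use monotonicity. If $T_0<1$, then $N$ is bounded and \eqref{eq:one} suffices.

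\emph{IDS.} Let $r=\min\{T,\sqrt{NT}\}$. We claim that
\begin{equation}\label{eq:idsshort}
\Re(\ids,T)\ \geq\ r/5-2T/\sqrt N.
\end{equation}
We may assume $\Re(\ids,T)\leq r$. At least $NK_T$ queries are made and each has gap at least $1$, so $\E[K_T]\leq\sqrt{T/N}$. By posterior independence, $\E_t[\ell_a]$ is a convex combination of $\E_t[\theta_{\bar a}]$ and $1-\E_t[\theta_{\bar a}]$. Both are at least $1/n_{\bar a,t}$, which is at least $1/(3+2K_T)$ for $t<T$ by Lemma \ref{le:structure}(ii). Queries have loss $2$. Jensen's inequality now gives
$$\mathcal L\ \geq\ \frac T{3+2\E[K_T]}\ \geq\ \frac T{3+2\sqrt{T/N}}\ \geq\ \frac r5,$$
which proves \eqref{eq:idsshort}.

If $N\geq400$ and $T\leq N^2/400$, the right side of \eqref{eq:idsshort} is at least $r/10$. If $N\geq400$ and $N^2/400<T\leq N^2$, use horizon $\lfloor N^2/400\rfloor$ and monotonicity. If $N<400$ and $T\leq N^2$, use \eqref{eq:one}.
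\end{proof}

For long horizons, we pair instances on the two sides of a tie and integrate over the prior, as \citet{komiyama2021} do for simple regret. We use the divergence decomposition \citep[Lemma 15.1]{lattimore2020}: if two instances differ only in the observation law of one action, the KL divergence between the laws of $H_T$ equals the expected count of that action under the first instance times the KL divergence between its two observation laws.

\begin{proof}[Proof of Lemma \ref{le:long}]
Let $\nu=1$ for an arbitrary agent and $\nu=N$ for IDS, so that in both cases $T\geq\nu N$. Set
$$h=\frac1{16\sqrt N},\qquad\epsilon=\frac1{128}\Big(\frac\nu{\sqrt NT}\Big)^{1/3}\leq\frac h8,\qquad q=\frac h{128\epsilon^2}\geq8.$$
Note that $\nu q\asymp T\epsilon$. Let $X=\sum_{t<T}\Delta_{A_t}$.

Fix an arm $a$, let $L_a=\min_{a'\neq a}\ell_{a'}$, and let $\Bc_a=\{h\leq L_a\leq2h,\ \phi_a\leq h/2\}$. By Lemma \ref{le:prior}(i), $F(2h)-F(h)\geq3h^2$ and $F(2h)\leq1/(4N)$. Hence
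$$\Pr(\Bc_a)\ \geq\ \frac h2\,(N-1)\left(F(2h)-F(h)\right)\left(1-F(2h)\right)^{N-2}\ \gtrsim\ h.$$

Fix all parameters other than $\theta_{\bar a}$ at values for which $\Bc_a$ holds. The loss $\ell_a=\phi_a+(1-2\phi_a)\theta_{\bar a}$ equals $L_a$ when $\theta_{\bar a}$ equals
$$\theta^0=\frac{L_a-\phi_a}{1-2\phi_a}\in[h/2,3h].$$
For $y\in[\epsilon,2\epsilon]$, let $\E^\pm$ denote expectation in the instance with $\theta_{\bar a}=\theta^\pm=\theta^0\pm y\in(0,\frac14]$. In the minus instance, $a=a^*$ and every other action has gap at least $\epsilon/2$. In the plus instance, $\Delta_a\geq\epsilon/2$. The KL divergence of ${\rm Bernoulli}(\theta^-)$ from ${\rm Bernoulli}(\theta^+)$ is at most
$$\frac{(\theta^+-\theta^-)^2}{\theta^+(1-\theta^+)}\ \leq\ \frac{64\epsilon^2}h\ =\ \frac1{2q}.$$
We claim that
\begin{equation}\label{eq:pair}
\E^-[X]+\E^+[\Delta_ak_{a,T}]\ \geq\ \tfrac14\min\{T\epsilon,\nu q\}\ \gtrsim\ T\epsilon.
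\end{equation}

If $\E^-[k_{\bar a,T}]\leq q$, the KL divergence between the two laws of $H_T$ is at most $\frac12$. By Pinsker's inequality, so is their total variation distance. Then $\E^-[T-k_{a,T}]+\E^+[k_{a,T}]\geq T/2$, and the left side of \eqref{eq:pair} is at least $T\epsilon/4$.

If instead $\E^-[k_{\bar a,T}]>q$, then $\E^-[X]\geq q$ for any agent, because $X\geq k_{\bar a,T}$. For IDS, Lemma \ref{le:structure}(ii) holds along every history which the agent can generate. It gives $X\geq NK_T\geq N(k_{\bar a,T}-1)/2$, and so $\E^-[X]\geq Nq/4$. This proves \eqref{eq:pair}.

The parameter $\theta_{\bar a}$ is uniform and independent of the others. Integrating \eqref{eq:pair} over $y\in[\epsilon,2\epsilon]$ and then over $\Bc_a$ yields
$$\E[X\1\{a^*=a\}]+\E[\Delta_ak_{a,T}]\ \gtrsim\ hT\epsilon^2.$$
Summed over $a$, the left side is at most $2\E[X]$. Thus the regret is $\gtrsim NhT\epsilon^2\asymp\nu^{2/3}N^{1/6}T^{1/3}$, which gives both claims.
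\end{proof}

\section{IDS Regret Rate}

\begin{proof}[Proof of Theorem \ref{th:ids}]
The lower bound is Lemma \ref{le:short} for $T\leq N^2$ and Lemma \ref{le:long} for $T\geq N^2$.

For the upper bound, the case $T\leq N$ follows from $\Re(\ids,T)\leq2T$. For any power of two $M\geq2$, the epochs with $m<M$ cover the times with $K_t<M$, so Lemma \ref{le:residual} gives
\begin{equation}\label{eq:split}
\Re(\ids,T)\ \lesssim\ \sum_{m<M}\Re_m+\frac TM.
\end{equation}
If $m<\sqrt N$ and $Nm^2\leq T$, then Lemma \ref{le:epoch} and the bound $\ln(2+x)\lesssim x^{1/3}$ for $x\geq1$ give
\begin{equation}\label{eq:early}
\Re_m\ \lesssim\ N^{2/3}T^{1/3}m^{1/3}.
\end{equation}

Suppose that $N<T\leq N^2$. Let $M$ be the power of two in $[\sqrt{T/N},2\sqrt{T/N})$. Every power of two $m<M$ satisfies $m<\sqrt{T/N}\leq\sqrt N$. By \eqref{eq:split} and \eqref{eq:early},
$$\Re(\ids,T)\ \lesssim\ N^{2/3}T^{1/3}M^{1/3}+T/M\ \lesssim\ \sqrt{NT}.$$

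Suppose finally that $T>N^2$. Let $M_0=T^{2/3}N^{-5/6}>\sqrt N$, let $M$ be the power of two in $[M_0,2M_0)$, and let
$$W=N^{5/6}T^{1/3}=T/M_0=N^{5/4}M_0^{1/2}.$$
Then $T/M\leq W$, and \eqref{eq:early} gives $\sum_{m<\sqrt N}\Re_m\lesssim W$. For $\sqrt N\leq m<M$, put $\rho=M_0/m\geq1$, so that $T/(N^{5/4}m^{3/2})=\rho^{3/2}$. Then
$$\Re_m\ \overset{(a)}{\lesssim}\ W\rho^{-1/4}\ln(2+\rho^{3/2})+W\rho^{-1}\ \overset{(b)}{\lesssim}\ W\rho^{-1/8},$$
where $(a)$ is Lemma \ref{le:epoch} with $z=\rho^{1/8}$, and $(b)$ uses $\ln(2+\rho^{3/2})\lesssim\rho^{1/8}$. These terms form a geometric series with sum $\lesssim W$, and \eqref{eq:split} completes the proof.
\end{proof}

\section{Optimal Regret Rate}

\begin{proof}[Proof of Theorem \ref{th:opt}]
Let $B=N^{1/6}T^{1/3}$. For $T<N$, the lower bound is Lemma \ref{le:short}. For $T\geq N$, it follows from Lemmas \ref{le:short} and \ref{le:long}, since $\min\{T^{2/3},N+B\}\leq\min\{T^{2/3},N\}+B$.

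For the upper bound, suppose first that $T\geq N^{5/2}$. We show that $\Re(\pi_{\rm elim},T)\lesssim B$. Since $T/B=B^2/\sqrt N$, the definitions in Section \ref{se:elim} give
\begin{equation}\label{eq:w}
M\asymp\frac{B^2}{\sqrt N},\qquad mw_m\geq30,\qquad\frac{w_m}{s_m}=30\Big(\frac T{Bm}\Big)^{1/6}\geq2\Big(\frac Mm\Big)^{1/6}.
\end{equation}
One sample of both $a$ and $\bar a$ incurs regret at most $3$. Gaps are nonnegative, so we may charge the agent for stages which the horizon cuts short. Stage $1$ costs at most $3N\leq3B$. Stage $2m$ takes place only if at least two arms survive stage $m$, and then costs at most $3m$ per survivor. The rest of the regret is covered by the following three contributions.

\emph{The best arm is discarded in a stage $m<\sqrt N$.} If $Z\sim{\rm Binomial}(m,\ell)$ and $y\geq30$, then Markov's inequality applied to $Z(Z-1)\cdots(Z-14)$ gives $\Pr(Z>y)\leq(2m\ell/y)^{15}$. Taking $y=mw_m$ and using Lemma \ref{le:prior}(iii), the probability of this event is at most
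$$\sum_{m<\sqrt N}\E\Big[\Big(\frac{2\ell_*}{w_m}\Big)^{15}\Big]\ \lesssim\ \left(N^{1/6}B^{-1/3}\right)^{15}\ =\ \frac{N^2}{TB^2}\ \leq\ \frac1T.$$
The total regret never exceeds $2T$, so this event contributes $O(1)$.

\emph{The best arm is discarded in a stage $m$ with $\sqrt N\leq m\leq M$.} Every survivor then has $\hat\ell_{a,m}\leq\hat\ell_{a^*,m}$, and hence $0<\Delta_a\leq4s_m\xi_m$ by \eqref{eq:gap1}. All regret after this stage is therefore at most $(3M+4Ts_m\xi_m)V(4s_m\xi_m)$. Moreover, $\xi_m\geq(M/m)^{1/6}$. For $m=M$ this is trivial. For $m<M$ it follows from \eqref{eq:w}, because $w_m<\hat\Delta_{a^*,m}\leq2s_m\xi_m$ by \eqref{eq:gap2}. The expected contribution is thus at most
\begin{align*}
\Big(\frac mM\Big)^2\E\left[\xi_m^{12}(3M+4Ts_m\xi_m)V(4s_m\xi_m)\right]
&\overset{(a)}{\lesssim}\Big(\frac mM\Big)^2\Big(\frac{MN^{1/4}}{\sqrt m}+\frac Tm\Big)\\
&\overset{(b)}{\leq}\frac mM\Big(N^{1/4}\sqrt M+\frac TM\Big)\ \overset{(c)}{\lesssim}\ \frac mM\,B,
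\end{align*}
where $(a)$ is Lemma \ref{le:ties}, $(b)$ uses $m\leq M$, and $(c)$ uses \eqref{eq:w}. The sum over $m\leq M$ is $O(B)$.

\emph{The cost of stage $2m$ when the best arm and at least one other survive stage $m<M$.} If $m<\sqrt N$, every survivor has $\hat\ell_{a,m}\leq w_m$. The multiplicative Chernoff bound and Lemma \ref{le:prior} give
$$\Pr(\hat\ell_{a,m}\leq w_m)\ \leq\ F(2w_m)+\E[e^{-m\ell_a/8}]\ \lesssim\ w_m^2+m^{-2}\ \lesssim\ w_m^2,$$
so the expected cost is $\lesssim mNw_m^2$. If $m\geq\sqrt N$, every survivor has $\hat\ell_{a,m}\leq\hat\ell_{a^*,m}+w_m$, and hence $\Delta_a\leq6w_m\xi_m$ by \eqref{eq:gap1} and \eqref{eq:w}. There are then at most $2V(6w_m\xi_m)$ survivors, and by Lemma \ref{le:ties} the expected cost is $\lesssim m(\sqrt Nw_m+Nw_m^2)$. In total,
$$\sum_{m<M}m\left(\sqrt Nw_m+Nw_m^2\right)\ \lesssim\ \sqrt N\Big(\frac BN\Big)^{1/3}M^{1/3}+N\Big(\frac BN\Big)^{2/3}\sum_mm^{-1/3}\ \lesssim\ B.$$

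This proves the upper bound for $T\geq N^{5/2}$. If $N^{3/2}\leq T<N^{5/2}$, the bound at horizon $\lceil N^{5/2}\rceil$ and monotonicity give regret $O(N)$. In both of these ranges $N+B\leq2T^{2/3}$, so the bound has the stated form.

If $T<N^{3/2}$, then $N'\leq N$ and $T\leq(N')^{5/2}$. The regret relative to the best of the first $N'$ arms is therefore $O(N')$. By Lemma \ref{le:prior}(iii), that arm has expected gap at most $2/\sqrt{N'}$. The total is $\lesssim N'+T/\sqrt{N'}\lesssim T^{2/3}$, and $T^{2/3}$ is the smaller term in this range.
\end{proof}

\end{document}
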